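# The Exact Price of Noise-Free Super-Resolution in One-Step Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step generators such as PaGoDA produce a high-resolution image from a low-resolution latent without injecting further noise. We determine exactly how much smoothness this costs against discriminators of bounded size. Let the latent be Gaussian of dimension $d$. Let the discriminator see both latent and image and have $d^\kappa$ gates, where $\kappa$ is not an integer. For **every** stationary image distribution, the least Jacobian energy of a noise-free generator that fools all such discriminators is asymptotically that of the best exact stochastic generator, with the energy of its noise derivatives charged $\lceil\kappa\rceil$ times. The result needs no cryptographic, mixing or log-concavity assumption. We also prove finite-size upper and lower bounds without stationarity, and find the optimal Lipschitz constant for Gaussian textures up to an additive term that does not grow with the upscaling factor.

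## 1 Introduction

A low-resolution image does not determine its fine details, so cascaded diffusion models [3] and style-based GANs [4] inject fresh noise at every resolution. PaGoDA, introduced by Kim et al. [1], does not. It encodes a downsampled image by DDIM inversion [2] and grows a deterministic decoder from that latent, using a reconstruction loss and an adversarial loss. A $64\times64$ latent then yields convincing $512\times512$ samples.

Existing theory does not account for this. The optimality theorem of [1] assumes that the two losses have a common minimizer, which fails once downsampling loses information (Section 4). In the other direction, Ohayon, Michaeli and Elad [5] prove that a deterministic restorer needs a diverging Lipschitz constant to approach the true input–output law in Wasserstein distance. Their bound concerns discriminators of unlimited size and has no matching construction. Against a discriminator that can actually be built, what is lost by removing the noise?

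We show that noise can be exchanged for smoothness at a universal rate. We measure smoothness by the Jacobian energy $\mathbb E\|\nabla G\|_F^2$, which is closely related to path length [4] and is used as a diagnostic for one-step generators [24].

> **The exchange rate.** Let the latent have dimension $d$, and let discriminators have size $d^\kappa$ with $p-1<\kappa<p$. Per latent site, as the image grows,
> $$\min_{\substack{G(z)\text{ fools all}\\ \text{discriminators}}}\mathbb E\|\nabla G\|_F^2\;=\;\min_{\substack{H(z,\xi)\text{ has exactly}\\ \text{the data law}}}\Big\{\mathbb E\|\nabla_zH\|_F^2+p\,\mathbb E\|\nabla_\xi H\|_F^2\Big\}.$$

The optimal energy is therefore a staircase in the size of the discriminator. It changes only at integer powers of $d$.

To achieve the rate, we replace the noise $\xi$ by random spherical harmonics of degree $p$ in the latent. The Brascamp–Lieb inequality shows that this smooth field fools any bounded test as well as $\binom dp$ independent samples would (Theorem 3.1).

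For the converse, a variance argument gives a bound that is sharp for Gaussian textures but not in general (Theorem 3.2). The exact converse (Theorem 3.3) extracts a stochastic generator from an arbitrary deterministic one. In the limit, each output patch is a function of independent Gaussian variables. Each variable is a polynomial in the latent, and its energy is weighted by its degree. The discriminator can compute every variable of degree below $p$, so only the others can serve as noise.

All proofs are in Appendix A. Appendix A.5 discusses earlier work and the origins of our tools.

## 2 Preliminary

**Latents.** With an exact teacher, DDIM inversion sends the downsampled image to a standard Gaussian vector. We therefore consider a pair $(Z,X)$, where $Z\sim\gamma_d=\mathcal N(0,I_d)$ is the latent and $X\in\mathbb R^n$ is the square-integrable high-resolution image. Put
$$\bar x(z)=\mathbb E[X\mid Z=z],\qquad V=\mathbb E|X-\bar x(Z)|^2 .$$
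Thus $V$ is the variance of the missing details. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Generators.** A *generator* is a map $G\in L^2(\gamma_d;\mathbb R^n)$. A *stochastic generator* is a map $H\in L^2(\gamma_d\otimes\gamma_m;\mathbb R^n)$ whose second argument $\xi$ is independent Gaussian noise of dimension $m\le\infty$. It is a *sampler* for $(Z,X)$ if $(Z,H(Z,\xi))$ has the law of $(Z,X)$.

**Energy.** Let $F=\sum_\alpha c_\alpha h_\alpha$ be an expansion in normalized Hermite polynomials. The energy of $F$ in a set $u$ of variables is
$$\mathcal E_u(F)=\sum_{i\in u}\mathbb E|\partial_iF|^2=\sum_\alpha\Big(\sum_{i\in u}\alpha_i\Big)|c_\alpha|^2\in[0,\infty].\tag{1}$$
We write $\mathcal E(F)$ when $u$ contains all variables. Energy is lower semicontinuous in $L^2$, and $\operatorname{Var}G\le\mathcal E(G)\le d\operatorname{Lip}(G)^2$.

**Discriminators.** For a class $\mathcal D$ of Borel functions $\mathbb R^d\times\mathbb R^n\to[-1,1]$, the *advantage* against $G$ is
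$$\operatorname{Adv}_{\mathcal D}(G)=\sup_{D\in\mathcal D}\big|\mathbb E D(Z,G(Z))-\mathbb E D(Z,X)\big|.$$
As in [5], the discriminator may see the input. Section 4 treats discriminators that see only the image.

A *program of size $S$* has at most $S$ gates. Each gate applies $+$, $-$, $\times$ or $\max$ to two operands, chosen from the input coordinates, the constants $1$ and $\frac12$, and earlier gates. This model includes ReLU networks with finite-precision weights. Let $\mathcal D_S$ be the class of these programs with output clipped to $[-1,1]$, and write $\operatorname{Adv}_S$ for its advantage. Counting programs gives
$$\log|\mathcal D_S|\le 2S\log\big(2(S+d+n+2)\big).\tag{2}$$

## 3 Exchanging Noise for Smoothness

### 3.1 Replacing Noise by Harmonics of the Latent

The first result removes the noise from any stochastic generator. It uses only the number of discriminators, so it applies to every architecture. The advantage does not depend on how many noise variables are removed.

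**Theorem 3.1.** *Let $d\ge64$ and $1\le p\le d$. Let $H$ be a stochastic generator, $X=H(Z,\xi)$, and $\mathcal D$ a finite class. Put*
$$\varepsilon=\sqrt{\frac{2\log(2d|\mathcal D|)}{\binom dp}}+2e^{-d^{1/3}/4},\qquad \tilde p=p\Big(1+C\Big(\frac pd+d^{-1/3}\Big)\Big).$$

**(a)** *There is a generator $G(z)=H(z,\Phi(z))$ with $\operatorname{Adv}_{\mathcal D}(G)\le\varepsilon$ and*
$$\mathcal E(G)\le\tfrac d{d-1}\big(\mathcal E_z(H)+\tilde p\,\mathcal E_\xi(H)\big).$$
*It can be chosen so that $(Z,G(Z))$ lies almost surely in any one prescribed Borel set that contains $(Z,X)$ almost surely.*

**(b)** *Suppose that $m<\infty$ and $|H(z,\xi)-H(z',\xi')|\le L_0|z-z'|+|A(\xi-\xi')|$ for a matrix $A$. Then there is a generator of the same form with $\operatorname{Adv}_{\mathcal D}(G)\le\varepsilon$ and*
$$\operatorname{Lip}(G)\le L_0+\sqrt{\tilde p}\,\Big(\frac{\|A\|_F}{\sqrt d}+C\|A\|_{\rm op}\sqrt{\log 2p}\Big).$$

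Outside a ball of negligible mass, the coordinates of $\Phi(z)$ are random spherical harmonics of degree $p$ evaluated at $z/|z|$. They are drawn once and then frozen.

### 3.2 A Finite-Size Lower Bound

**Theorem 3.2.** *Let $X$ and $G$ take values in $[-1,1]^n$, and let $1\le p\le d$ and $0<\varepsilon<1$. Suppose that $\operatorname{Adv}_S(G)\le\varepsilon$ for some*
$$S\ge C\binom{d+p-1}{p-1}\Big(p\log 2d+\log\frac1\varepsilon\Big).$$
*Then*
$$d\operatorname{Lip}(G)^2\ge\mathcal E(G)\ge p\big(V-11n\sqrt\varepsilon\big).$$

For fixed $p$, the factor $p$ is thus necessary from size about $d^{p-1}$ and sufficient up to size about $d^p$. However, Theorem 3.1 multiplies $\mathcal E_\xi(H)$ by $p$, while Theorem 3.2 multiplies only $V$. For multimodal textures, the ratio between these two quantities can be arbitrarily large. Our main theorem closes this gap.

### 3.3 The Exact Exchange Rate

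We attach a latent vector and a patch of high-resolution pixels to each site of the low-resolution grid.

**Assumption 1.** The field $(Z_t,X_t)_{t\in\mathbb Z^2}$ takes values in $\mathbb R^c\times\mathbb R^k$ and is stationary. The $Z_t$ are i.i.d. with law $\gamma_c$, and $\mathbb E|X_0|^2<\infty$.

The patches may depend on each other, and on the latent field, in any way and at any range. An image of side $\ell$ is the restriction of the field to $\Lambda_\ell=\{1,\dots,\ell\}^2$, so $d=c\ell^2$ and $n=k\ell^2$. For an integer $p\ge1$, define
$$e_p(\ell)=\ell^{-2}\inf\big\{\mathcal E_z(H)+p\,\mathcal E_\xi(H):\ H\text{ is a sampler for }(Z_{\Lambda_\ell},X_{\Lambda_\ell})\big\}.$$
This quantity involves no discriminator and no model of computation.

**Theorem 3.3 (Main theorem).** *Under Assumption 1, the limit $e_p=\lim_{\ell\to\infty}e_p(\ell)$ exists in $[0,\infty]$. Let $p-1<\kappa<p$ and $S=\lfloor d^\kappa\rfloor$.*

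**(i)** *Every sequence of generators with $\operatorname{Adv}_S(G_\ell)\to0$ satisfies*
$$\liminf_{\ell\to\infty}\ell^{-2}\mathcal E(G_\ell)\ge e_p .$$

**(ii)** *If $e_p<\infty$, there are generators with*
$$\ell^{-2}\mathcal E(G_\ell)\to e_p\qquad\text{and}\qquad\operatorname{Adv}_S(G_\ell)=O\big(d^{(\kappa-p)/2}\sqrt{\log d}\big).$$

The limit can be computed in several cases.

**Corollary 3.4.**

**(a)** *Let $X_t=f((Z_{t+h})_{h\in\mathbb Z^2})+U_t$, where $\mathcal E(f)<\infty$ and $U$ is a centered stationary Gaussian field independent of $Z$. Then $e_p=\mathcal E(f)+p\,\mathbb E|U_0|^2$.*

**(b)** *Let the $X_t$ be i.i.d. scalars independent of $Z$, and let $T$ be the nondecreasing map that pushes $\gamma_1$ to their law. Then $e_p=p\,\mathcal E(T)$.*

**(c)** *Let the $X_t$ be i.i.d. $\mathcal N(0,\Sigma)$ and independent of $Z$. Let $L^*$ be the infimum of $\limsup_\ell\operatorname{Lip}(G_\ell)$ over sequences with $\operatorname{Adv}_S(G_\ell)\to0$. Then*
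$$0\le L^*-\sqrt{p\operatorname{tr}\Sigma/c}\le C\sqrt{p\log(2p)\,\|\Sigma\|_{\rm op}} .$$

For pixels uniform on $[-1,1]$, part (b) gives $e_p=2p/(\pi\sqrt3)$. This is strictly larger than the variance bound $p/3$.

## 4 Consequences for PaGoDA

**An optimality guarantee for the super-resolution stage.** PaGoDA's reconstruction loss is
$$\mathcal L_{\rm rec}(G)=\mathbb E|X-G(Z)|^2=V+\|G-\bar x\|_2^2.$$
Its only minimizer is $\bar x$, whose second moment falls short of the data's by $V$. If $V>0$, no minimizer generates the data law. The common-minimizer hypothesis of [1, Theorem 3.1] therefore fails for unrestricted generators and discriminators.

Theorem 3.1 supplies a guarantee that does apply. Let pixels lie in $[-1,1]$, and let $H$ be a sampler. Consider a finite family of GAN discriminators $D_\psi$ with $|\log(1-D_\psi)|\le B$. Let $\mathcal D$ consist of the functions $B^{-1}\log(1-D_\psi(x))$ and the function $\min\{1,\mathbb E[|X-x|^2\mid Z=z]/4n\}$. Since $\log s+\log(1-s)\le-\log4$, the resulting generator satisfies
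$$\max_\psi\big\{\mathbb E\log D_\psi(X)+\mathbb E\log(1-D_\psi(G(Z)))\big\}\le-\log4+B\varepsilon,\qquad|\mathcal L_{\rm rec}(G)-2V|\le4n\varepsilon .$$
Up to the error terms, these are the losses of an exact posterior sampler. For PaGoDA's $d=12288$, degree $p=3$ gives $\varepsilon<0.08$ against any architecture whose weights occupy $10^9$ bits.

**The cost of progressive growing.** Model a $1/f^2$ spectrum by letting the $j$-th doubling of resolution add $3\cdot4^{j-1}c$ independent Gaussian coefficients per site, each of variance $4^{-j}$. By Corollary 3.4(c), the optimal Lipschitz constant for the details after $J$ doublings is
$$\sqrt{3pJ/4}+O\big(\sqrt{p\log 2p}\big).$$
It grows like the square root of the logarithm of the upscaling factor.

**Discriminators that see only the image.** The upper bounds apply to these directly. The converse also applies when the generator is consistent with the encoder.

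**Corollary 4.1.** *Suppose also that $Z_{\Lambda_\ell}=E_\ell(X_{\Lambda_\ell})$ almost surely, where $E_\ell$ is a program of size $o(d^\kappa)$. Then Theorem 3.3 holds for discriminators that see only $x$, with generators restricted to those satisfying $E_\ell(G(z))=z$ almost everywhere.*

## 5 Conclusion

Against a discriminator of size $S=d^\kappa$, a generator can replace all of its injected noise by a smooth function of the latent. Doing so multiplies the energy of the noise by $\lceil\kappa\rceil$. Applied to the best stochastic generator, this replacement is asymptotically optimal for every stationary image distribution.

## A Theoretical Analysis

Sections A.1 and A.2 prove the finite-size bounds. Section A.3 proves the main theorem, and Section A.4 proves the corollaries.

### A.1 Removing the Noise

#### A.1.1 Preliminaries of Spherical Harmonics

Let $Y_1,\dots,Y_N$ be an orthonormal basis of the spherical harmonics of degree $p$, for the uniform probability measure on $\mathbb S^{d-1}$. Multilinear monomials are harmonic, so $N\ge\binom dp$. Put $Y=N^{-1/2}(Y_1,\dots,Y_N)$, and let $\lambda=p(p+d-2)$ be the Laplace eigenvalue. Rotation invariance gives, for $u\in\mathbb S^{d-1}$ and $\tau\perp u$,
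$$|Y(u)|=1,\qquad\mathbb E_u\,YY^\top=\frac{I}{N},\qquad|\partial_\tau Y(u)|^2=\frac{\lambda}{d-1}|\tau|^2.\tag{3}$$
Write $y(z)=Y(z/|z|)$.

The next lemma is a Gaussian form of the continuous Brascamp–Lieb inequality [13]. We include a stochastic proof in the manner of [14].

**Lemma A.1.** *Let $W$ be an $m\times N$ matrix of independent standard Gaussians, with $m\le\infty$. For every bounded Borel function $f$ on $\mathbb R^d\times\mathbb R^m$,*
$$\log\mathbb E_W\exp\Big(N\!\int f(z,Wy(z))\,d\gamma_d(z)\Big)\le N\!\int\log\mathbb E_\xi\, e^{f(z,\xi)}\,d\gamma_d(z).$$

*Proof.* The pair $(Z,Wy(Z))$ has law $\gamma_d\otimes\gamma_m$. Both sides are therefore continuous under uniformly bounded convergence of $f$ in $L^1(\gamma_d\otimes\gamma_m)$. So we may assume that $m<\infty$ and that $f$ is smooth in $\xi$ with bounded derivatives.

Let $(W_t)_{t\le1}$ be a matrix Brownian motion with $W_1=W$. The function $u(z,t,x)=\log\mathbb E_\xi\exp f(z,x+\sqrt{1-t}\,\xi)$ solves $\partial_tu+\frac12\Delta_xu+\frac12|\nabla_xu|^2=0$. Put $b_t(z)=\nabla_xu(z,t,W_ty(z))$. Since $W_ty(z)$ is a standard Brownian motion, Itô's formula gives
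$$f(z,Wy(z))-u(z,0,0)=\int_0^1\langle b_t(z),dW_t\,y(z)\rangle-\frac12\int_0^1|b_t(z)|^2dt .$$
Let $M_t=N\int b_t\,y^\top d\gamma_d$. The functions $\sqrt N y_j$ are orthonormal, so Bessel's inequality gives $\|M_t\|_F^2\le N\int|b_t|^2d\gamma_d$. Integrating in $z$ and using the stochastic Fubini theorem,
$$N\!\int\big(f(z,Wy(z))-u(z,0,0)\big)d\gamma_d\le\int_0^1\langle M_t,dW_t\rangle-\frac12\int_0^1\|M_t\|_F^2\,dt .$$
The exponential of the right side has expectation $1$, because $M$ is bounded. ∎

#### A.1.2 Advantage, Energy and Lipschitz Bounds

***Proof of Theorem 3.1.*** Put $\eta=d^{-1/3}\le\frac14$ and $R=(1-\eta)\sqrt d$. In both parts we take $\Phi(z)=Wy(z)$ for $|z|\ge R$.

*Advantage.* Fix $D\in\mathcal D$, and put
$$f(z,\xi)=\mathbf 1_{|z|\ge R}\big(D(z,H(z,\xi))-\mathbb E_{\xi'}D(z,H(z,\xi'))\big),\qquad\Delta=\int f(z,Wy(z))\,d\gamma_d .$$
Hoeffding's lemma gives $\log\mathbb E_\xi e^{sf(z,\xi)}\le s^2/2$ for all real $s$. By Lemma A.1, $\mathbb E e^{Ns\Delta}\le e^{Ns^2/2}$, and hence $\mathbb P(|\Delta|>t)\le2e^{-Nt^2/2}$.

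The ball $|z|<R$ adds at most $2\mathbb P(|Z|<R)\le2e^{-\eta^2d/4}$ to the advantage, by the lower tail bound for $\chi^2_d$. A union bound gives an event $\Omega$, of probability at least $1-1/d$, on which $\operatorname{Adv}_{\mathcal D}(G)\le\varepsilon$. This holds however $\Phi$ is defined inside the ball.

*Part (a).* Let $\theta$ equal $0$ on $[0,(1-2\eta)\sqrt d]$ and $\pi/2$ on $[R,\infty)$, and let it be affine in between. Define the unit vector field
$$v(z)=\big(\sin\theta(|z|)\,y(z),\ \cos\theta(|z|)\big)\in\mathbb R^{N+1}.$$
By (3), almost everywhere,
$$\|\nabla v\|_F^2=\theta'^2+\frac{\lambda\sin^2\theta}{|z|^2}\le\frac{\pi^2}{4\eta^2d}+\frac{\lambda}{(1-2\eta)^2d}\le\tilde p .$$
Append an independent Gaussian column to $W$ to obtain $\widehat W$, and set $\Phi=\widehat Wv$. Then $(Z,\Phi(Z))$ has law $\gamma_d\otimes\gamma_m$.

Suppose first that $H$ is a polynomial, so that $\nabla G=\nabla_zH+\nabla_\xi H\,\widehat W\nabla v$. Since $v^\top\nabla v=0$, for fixed $z$ the centered Gaussian matrix $\widehat W\nabla v(z)$ is independent of $\widehat Wv(z)$. Its rows are independent. Therefore
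$$\mathbb E_{\widehat W}\mathcal E(G)=\mathcal E_z(H)+\mathbb E\big[\|\nabla v(Z)\|_F^2\,\|\nabla_\xi H(Z,\xi)\|_F^2\big]\le\mathcal E_z(H)+\tilde p\,\mathcal E_\xi(H).$$
For general $H$, apply this to finite Hermite truncations. The corresponding generators converge to $G$ in $L^2$ jointly in $(\widehat W,z)$. Along a subsequence, they converge in $L^2(\gamma_d)$ for almost every $\widehat W$. Lower semicontinuity and Fatou's lemma preserve the inequality.

Conditioning on $\Omega$ multiplies the expectation by at most $d/(d-1)$. So both required bounds hold with positive probability. By Fubini's theorem, the condition on the prescribed Borel set holds for almost every $\widehat W$.

*Part (b).* Take instead $\Phi(z)=\min(1,|z|/R)\,Wy(z)$. Regard $Y$ as a homogeneous polynomial on $\mathbb R^d$. For a unit vector $u$, let $\tau^\perp$ be the component of $\tau$ orthogonal to $u$, and put
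$$q(u,\tau)=\langle\tau,u\rangle Y(u)+\partial_{\tau^\perp}Y(u)=\nabla Y(u)\tau-(p-1)\langle\tau,u\rangle Y(u).$$
With $u=z/|z|$, the derivative $\partial_\tau\Phi(z)$ equals $Wq(u,\tau)/R$ inside the ball and $Wq(u,\tau^\perp)/|z|$ outside it. Hence
$$\operatorname{Lip}(A\Phi)\le R^{-1}\sup_{q\in\mathcal T}|AWq|,\qquad\mathcal T=\{q(u,\tau):|u|=1,\ |\tau|\le1\}.$$
By (3), $\mathcal T$ lies in the ball of radius $\rho=\sqrt{\lambda/(d-1)}\ge1$.

Write $\operatorname{gw}(\mathcal K)=\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle$ for a standard Gaussian $g$, and $\operatorname{rad}(\mathcal K)=\sup_{x\in\mathcal K}|x|$. The Chevet–Gordon inequality [21] states that
$$\mathbb E\sup_{x\in\mathcal K,\,q\in\mathcal T}\langle x,Wq\rangle\le\operatorname{rad}(\mathcal T)\operatorname{gw}(\mathcal K)+\operatorname{rad}(\mathcal K)\operatorname{gw}(\mathcal T).$$
Let $\mathcal K$ be the image of the unit ball under $A^\top$. This gives
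$$\mathbb E\sup_{q\in\mathcal T}|AWq|\le\rho\|A\|_F+\|A\|_{\rm op}\operatorname{gw}(\mathcal T).$$

For fixed $g$, the function $\langle g,q(u,\tau)\rangle$ is linear in $\tau$. Along great circles in $u$, it is a trigonometric polynomial of degree at most $p+1$. Take a geodesic $\frac1{4(p+1)}$-net in $u$ and a $\frac14$-net in $\tau$. By Bernstein's inequality, the supremum of its absolute value is at most twice the maximum over the product of these nets. That product has at most $(Cp)^d$ points, so $\operatorname{gw}(\mathcal T)\le C\rho\sqrt{d\log2p}$.

Finally, $\operatorname{Lip}(G)\le L_0+\operatorname{Lip}(A\Phi)$ and $\frac d{d-1}\cdot\frac\rho R\le\sqrt{\tilde p/d}$. Conditioning on $\Omega$ completes the proof. ∎

### A.2 The Finite-Size Lower Bound

Both lower bounds use the following lemma.

**Lemma A.2.** *Let $P$ be a polynomial on $\mathbb R^d$ of degree less than $p\le d$, with $\|P\|_2\le1$. Let $0<\delta<1$ and $M=\binom{d+p-1}{p-1}$. Some program of size at most $CM(p\log2d+\log\frac1\delta)$ computes a polynomial $\tilde P$ with $\|P-\tilde P\|_2\le\delta$.*

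*Proof.* Expand $P=\sum_{|\alpha|<p}a_\alpha\mathrm{He}_\alpha$ in monic Hermite polynomials. Since $\|\mathrm{He}_\alpha\|_2^2=\alpha!$, we have $|a_\alpha|\le1$. The recursion $\mathrm{He}_{\alpha+e_i}=z_i\mathrm{He}_\alpha-\alpha_i\mathrm{He}_{\alpha-e_i}$ computes all $M$ of them with $O(M)$ gates.

Round each coefficient to $b$ binary digits, so that it costs $O(b)$ gates. The squared error is at most $M(p-1)!\,4^{-b}\le(2d)^p4^{-b}$. Take $b=O(p\log2d+\log\frac1\delta)$. ∎

***Proof of Theorem 3.2.*** Let $\Pi$ be the projection onto polynomials of degree less than $p$. Fix a pixel $i$ and such a polynomial $P$ with $\|P\|_2=1$. Apply Lemma A.2 with $\delta=\sqrt\varepsilon/2$. Let $K\in[\varepsilon^{-1/2},2\varepsilon^{-1/2})$ be a power of two, and use the discriminator $x_i\cdot\operatorname{clip}(\tilde P(z)/K)$.

Since $|G_i(Z)-X_i|\le2$ and $(|s|-K)_+\le s^2/(4K)$,
$$\big|\mathbb E[P(Z)(G_i(Z)-X_i)]\big|\le K\varepsilon+\frac{\|\tilde P\|_2^2}{2K}+2\delta\le5\sqrt\varepsilon .$$
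Thus $\|\Pi G_i-\Pi\bar x_i\|_2\le5\sqrt\varepsilon$. Both projections have norm at most $1$, so $\|\Pi G_i\|_2^2\le\|\bar x_i\|_2^2+10\sqrt\varepsilon$. The discriminator $x_i^2$ gives $\|G_i\|_2^2\ge\mathbb EX_i^2-\varepsilon$. By (1),
$$\mathcal E(G_i)\ge p\,\|G_i-\Pi G_i\|_2^2\ge p\big(\mathbb EX_i^2-\|\bar x_i\|_2^2-11\sqrt\varepsilon\big).$$
Sum over $i$. ∎

### A.3 The Exact Exchange Rate

#### A.3.1 Preliminaries of Wiener Chaos

The $r$-th chaos is the span of the $h_\alpha$ with $|\alpha|=r$. Its elements are the multiple integrals $I_r(f)$ of symmetric $r$-tensors $f$, and $\|I_r(f)\|_2^2=r!\,|f|^2$. For $1\le a<r$, let $f^{[a]}$ be $f$ viewed as a matrix whose rows are indexed by the first $a$ indices. We use three standard facts [20].

* **Hypercontractivity.** A polynomial $P$ of degree at most $r$ satisfies $\|P\|_s\le(s-1)^{r/2}\|P\|_2$ for $s\ge2$.
* **Product formula.** $\mathbb E[I_r(f)I_a(g)I_{r-a}(g')]=r!\,\langle f,g\otimes g'\rangle$.
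* **Fourth moment theorem** ([18, 19]; see [20, Theorems 5.2.7 and 6.2.3]). Consider a sequence of finite vectors whose entries lie in chaoses of fixed positive orders, with covariance tending to the identity. Suppose that for each entry $I_r(f)$ and each $1\le a<r$, the contraction norm $\|(f^{[a]})^\top f^{[a]}\|_F$ tends to zero. Then the vectors converge in law to a standard Gaussian.

We take limits along a nonprincipal ultrafilter $\mathcal U$. The fourth moment theorem also holds along $\mathcal U$, since a failure would yield a subsequence violating it.

#### A.3.2 Limits of Functions with Bounded Energy

Decompositions of polynomials into nearly Gaussian ones appear in [15, 16, 17]. We need a version that tracks energy and preserves the original coordinates.

**Lemma A.3.** *Let $(z_s)_{s\in O}$ be countably many independent standard Gaussians. Let $O_j\subset O$ be finite sets such that each $s$ lies in $O_j$ for all large $j$. Let $F_j$ be functions of $z_{O_j}$, with values in a fixed Euclidean space, such that $\sup_j(\|F_j\|_2^2+\mathcal E(F_j))<\infty$. Then there are*

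* *a countable set $I\supset O$ and degrees $r_i\ge1$ for $i\in I$;*
* *$L^2$-bounded sequences $(Q_{i,j})_j$ in the $r_i$-th chaos of $z_{O_j}$, with $Q_{s,j}=z_s$ for $s\in O$ and large $j$;*
* *a square-integrable function $F$ of independent standard Gaussians $g=(g_i)_{i\in I}$,*

*with the following properties.*

**(a)** *For every finite $J\subset I$, the pair $(F_j,(Q_{i,j})_{i\in J})$ converges in law along $\mathcal U$ to $(F(g),g_J)$.*

**(b)** $\sum_{i\in I}r_i\,\mathcal E_{g_i}(F)\le\lim_{\mathcal U}\mathcal E(F_j)$.

**(c)** $\mathcal E_{g_s}(F)\le\lim_{\mathcal U}\mathcal E_{z_s}(F_j)$ *for every $s\in O$.*

*Proof.* Consider sequences $P=(P_j)$ of polynomials in $z_{O_j}$ with bounded degree and bounded $L^2$ norm. Set $\langle P,P'\rangle=\lim_{\mathcal U}\mathbb E P_jP'_j$, and identify sequences at distance zero.

The sequences in the $r$-th chaos form a Hilbert space $\mathcal C_r$, since an ultraproduct of Hilbert spaces is complete. Put $\mathcal A_r=\mathcal C_0\oplus\dots\oplus\mathcal C_r$. By hypercontractivity, multiplication $\mathcal A_a\times\mathcal A_b\to\mathcal A_{a+b}$ is well defined and continuous.

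For $r\ge1$, let $\mathcal P_r$ be the closed subspace of $\mathcal C_r$ orthogonal to all products $PP'$ with $P\in\mathcal C_a$, $P'\in\mathcal C_{r-a}$ and $1\le a<r$. In particular, $\mathcal P_1=\mathcal C_1$. Choose an orthonormal basis of each $\mathcal P_r$, including all the $z_s$ in that of $\mathcal P_1$. Let $(Q_i)$ be the union of these bases, which may be uncountable, and let $r_i$ be the order of $Q_i$. For a finitely supported multi-index $\alpha$, put $\omega(\alpha)=\sum_ir_i\alpha_i$.

*Step 1: the $Q_i$ are asymptotically independent Gaussians.* Let $(I_r(f_j))_j\in\mathcal P_r$. Apply the product formula with the top singular vectors of $f_j^{[a]}$. The definition of $\mathcal P_r$ then gives $\lim_{\mathcal U}\|f_j^{[a]}\|_{\rm op}=0$. Since $\|M^\top M\|_F\le\|M\|_{\rm op}\|M\|_F$ for every matrix $M$, the contraction norms tend to zero.

By the fourth moment theorem, every finite subfamily of $(Q_i)$ converges in law to a standard Gaussian vector. All moments converge, by hypercontractivity. The elements $h_\alpha(Q)$ are therefore orthonormal.

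*Step 2: the $h_\alpha(Q)$ with $\omega(\alpha)=r$ form a basis of $\mathcal C_r$.* Let $\mathcal V_r\subset\mathcal A_r$ be the closed span of the $h_\alpha(Q)$ with $\omega(\alpha)\le r$. It is also the closed span of the corresponding monomials, so $\mathcal V_a\mathcal V_b\subset\mathcal V_{a+b}$.

We show by induction that $\mathcal V_r=\mathcal A_r$. The case $r=0$ is clear. For $r\ge1$, the induction hypothesis shows that $\mathcal V_r$ contains $\mathcal A_{r-1}$ and all products in the definition of $\mathcal P_r$. An element of $\mathcal A_r$ orthogonal to $\mathcal V_r$ therefore lies in $\mathcal P_r$. Since $\mathcal P_r\subset\mathcal V_r$, it is zero. The claim follows because $\mathcal C_r=\mathcal V_r\ominus\mathcal V_{r-1}$.

*Step 3: construction of $F$.* Let $F_j^{(r)}$ be the $r$-th chaos component of $F_j$. By Step 2,
$$(F_j^{(r)})_j=\sum_{\omega(\alpha)=r}c_\alpha h_\alpha(Q).$$
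Only countably many $c_\alpha$ are nonzero. Let $I$ consist of $O$ and the indices occurring in these $\alpha$, and put $F=\sum_\alpha c_\alpha h_\alpha(g)$. Fatou's lemma for sums shows that $F\in L^2$ and
$$\sum_ir_i\,\mathcal E_{g_i}(F)=\sum_\alpha\omega(\alpha)|c_\alpha|^2=\sum_rr\lim_{\mathcal U}\|F_j^{(r)}\|_2^2\le\lim_{\mathcal U}\mathcal E(F_j).$$
This is (b).

The components of $F_j$ of order above $r$ have total squared norm at most $\mathcal E(F_j)/r$. Hence, for any $\delta>0$, some finite partial sum $P$ of the series for $F$ satisfies both $\|F-P(g)\|_2<\delta$ and $\lim_{\mathcal U}\|F_j-P(Q_{\cdot,j})\|_2<\delta$. Together with Step 1, this proves (a).

*Step 4: the original coordinates.* For $s\in O$, the derivative $\partial_s$ is bounded from $\mathcal C_r$ to $\mathcal C_{r-1}$ and obeys the product rule. If $r_i=1$, then $\partial_sQ_i=\langle Q_i,z_s\rangle=\mathbf 1_{i=s}$. If $r_i\ge2$, then for every $P\in\mathcal C_{r_i-1}$, Gaussian integration by parts gives
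$$\langle\partial_sQ_i,P\rangle=\langle Q_i,z_sP\rangle-\langle Q_i,\partial_sP\rangle=0 .$$
The first term vanishes because $Q_i\in\mathcal P_{r_i}$, and the second because distinct chaoses are orthogonal. So $\partial_sQ_i=0$.

It follows that $\partial_sh_\alpha(Q)=\sqrt{\alpha_s}\,h_{\alpha-e_s}(Q)$, and hence
$$\lim_{\mathcal U}\|\partial_sF_j^{(r)}\|_2^2=\sum_{\omega(\alpha)=r}\alpha_s|c_\alpha|^2.$$
Summing over $r$ gives (c). ∎

#### A.3.3 Extracting a Sampler from a Generator

**Proposition A.4.** *Let Assumption 1 hold, and let $\kappa>p-1$ and $S=\lfloor d^\kappa\rfloor$. Suppose that along some sequence $\ell\to\infty$,*
$$\operatorname{Adv}_S(G_\ell)\to0\qquad\text{and}\qquad\ell^{-2}\mathcal E(G_\ell)\to a<\infty.$$
*Then $\limsup_{b\to\infty}e_p(b)\le a$.*

*Proof.* A *ramp* is a function $s\mapsto\min(1,\max(0,2^j(s-q)))$ with $j\in\mathbb N$ and $q$ dyadic. A *box test* is a finite product of ramps applied to coordinates. There are countably many box tests, and each is a bounded Lipschitz function computed by a fixed program. They approximate indicators of orthants, so their integrals determine finite signed measures.

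*Step 1: choosing a window.* Let $G_{\ell,t}$ be the output patch at site $t$. Put $\iota_\ell(t,h)=\mathcal E_{z_{t+h}}(G_{\ell,t})$ if $t,t+h\in\Lambda_\ell$, and $\iota_\ell(t,h)=0$ otherwise. Let
$$\mu_\ell(h)=\ell^{-2}\sum_t\iota_\ell(t,h),\qquad\text{so that}\qquad\sum_h\mu_\ell(h)\to a .$$
Pass to a subsequence along which $\mu_\ell\to\mu$ pointwise. Then $\sum_h\mu(h)\le a$. Choose $R_\ell\to\infty$ so slowly that $R_\ell\le\sqrt\ell$ and $\sum_{|h|\le R_\ell}|\mu_\ell(h)-\mu(h)|\to0$.

Fix $b$, and let $B=\Lambda_b$. Let $\beta_b(h)$ be the fraction of $t\in B$ with $t+h\notin B$, and put $\delta_b=\sum_h\mu(h)\beta_b(h)$. By dominated convergence, $\delta_b\to0$ as $b\to\infty$.

For $u\in\mathbb Z^2$, define
$$J_\ell(u)=\sum_{t\in B}\sum_h\Big(1+(p-1)\mathbf 1\{|h|\le R_\ell,\ t+h\notin B\}\Big)\,\iota_\ell(u+t,h).$$
Then $\ell^{-2}\sum_uJ_\ell(u)\to b^2(a+(p-1)\delta_b)$. There are $(1-o(1))\ell^2$ translates $u+B$ at distance greater than $R_\ell$ from the complement of $\Lambda_\ell$. Among them we can choose $u_\ell+B$ with
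$$\limsup_\ell J_\ell(u_\ell)\le b^2\big(a+(p-1)\delta_b\big).\tag{4}$$
By stationarity, we may translate the $\ell$-th problem by $-u_\ell$. The chosen window is then $B$, and every site eventually lies in the domain $\Lambda_\ell-u_\ell$.

Let $F_\ell$ be the output of the generator on $B$. By (4), it has bounded energy and hence bounded variance. Ramp discriminators show that each of its coordinates converges in law to the corresponding coordinate of $X_B$. Its mean is therefore bounded as well.

*Step 2: passing to the limit.* Apply Lemma A.3 to $F_\ell$, with $O$ indexing all coordinates of the latent field. Split the Gaussian variables of the limit $F$ into three groups:

* $z$, those indexed by $O$;
* $w$, the other variables with $r_i<p$;
* $\zeta$, the other variables with $r_i\ge p$.

Part (b) gives $\mathcal E_z(F)+p\,\mathcal E_\zeta(F)\le\lim_{\mathcal U}\mathcal E(F_\ell)$. Add $p-1$ times the inequalities in (c), over any finite set of sites outside $B$. For large $\ell$, all the added terms are counted in $J_\ell(u_\ell)$. Let the finite set increase to $B^c$, and use (4). This gives
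$$\mathcal E_{z_B}(F)+p\,\mathcal E_{(z_{B^c},\zeta)}(F)\le b^2\big(a+(p-1)\delta_b\big).\tag{5}$$

*Step 3: conditioning on $w$ does not change the law.* Let $\varphi$ be a box test in $w$, and let $Q_\ell$ be the finite vector of polynomials corresponding to the coordinates it uses. Let $\psi$ be a box test in $(z_B,x_B)$.

The entries of $Q_\ell$ have degree less than $p$ and bounded norm. By Lemma A.2, programs of size $O(d^{p-1}\log d)=o(S)$ compute them with $L^2$ error at most $1/d$. Since $\varphi$ is Lipschitz and the advantage vanishes,
$$\mathbb E\big[\varphi(Q_\ell)\,\psi(Z_B,F_\ell)\big]-\mathbb E\big[\varphi(Q_\ell)\,\psi(Z_B,X_B)\big]\to0 .\tag{6}$$
By Lemma A.3(a), the first term converges along $\mathcal U$ to $\mathbb E[\varphi(w)\psi(z_B,F)]$.

The second term equals $\mathbb E[\varphi(Q_\ell)\Psi]$, where $\Psi=\mathbb E[\psi(Z_B,X_B)\mid(Z_t)_{t\in\mathbb Z^2}]$ does not depend on $\ell$. For a bounded continuous function $\Psi'$ of finitely many latent coordinates, Lemma A.3(a) gives
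$$\lim_{\mathcal U}\mathbb E[\varphi(Q_\ell)\Psi']=\mathbb E\varphi(w)\,\mathbb E\Psi' .$$
Such functions are dense in $L^1$, so the same holds for $\Psi$. Thus (6) yields
$$\mathbb E[\varphi(w)\,\psi(z_B,F)]=\mathbb E\varphi(w)\cdot\mathbb E\psi(Z_B,X_B).$$
This holds for all box tests. Hence, for almost every $w$, the conditional law of $(z_B,F)$ is exactly the law of $(Z_B,X_B)$.

*Step 4: freezing $w$.* Put $\xi=(z_{B^c},\zeta)$ and $H_w(z_B,\xi)=F(z,w,\zeta)$. By Step 3, $H_w$ is a sampler for almost every $w$. By (1) and Parseval's identity, the average over $w$ of $\mathcal E_{z_B}(H_w)+p\,\mathcal E_\xi(H_w)$ is the left side of (5). Therefore $e_p(b)\le a+(p-1)\delta_b$. Let $b\to\infty$. ∎

***Proof of Theorem 3.3.*** Whenever $e_p(\ell)<\infty$, choose a sampler of cost at most $\ell^2(e_p(\ell)+1/\ell)$. Apply Theorem 3.1(a) with $\mathcal D=\mathcal D_S$. By (2), the resulting generator satisfies
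$$\operatorname{Adv}_S(G_\ell)=O\big(d^{(\kappa-p)/2}\sqrt{\log d}\big),\qquad\ell^{-2}\mathcal E(G_\ell)\le(1+o(1))\big(e_p(\ell)+1/\ell\big).\tag{7}$$
Suppose that $\liminf e_p(\ell)$ is finite. Apply Proposition A.4 to these generators, along a subsequence that attains the lower limit and on which the normalized energies converge. This gives $\limsup e_p(\ell)\le\liminf e_p(\ell)$. The same inequality is trivial if the lower limit is infinite, so $e_p$ exists.

Part (i) now follows from Proposition A.4. Part (ii) follows from (7) and part (i). ∎

### A.4 Proofs of the Corollaries

***Proof of Corollary 3.4.*** (a) Generate $U$ linearly from noise, and treat the latents outside $\Lambda_\ell$ as further noise. This gives
$$e_p(\ell)\le\mathcal E(f)+(p-1)\sum_h\mathcal E_{z_h}(f)\,\beta_\ell(h)+p\,\mathbb E|U_0|^2,$$
and the middle term tends to zero.

Conversely, let $H$ be any sampler. The Poincaré inequality in $\xi$ gives $\mathcal E_\xi(H)\ge\ell^2\,\mathbb E|U_0|^2$. Also,
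$$\mathcal E_z(H)\ge\mathcal E(\mathbb E_\xi H)=\sum_{t\in\Lambda_\ell}\mathcal E\big(\mathbb E[X_t\mid Z_{\Lambda_\ell}]\big)=\ell^2\big(\mathcal E(f)-o(1)\big).$$
The last equality holds because each Hermite term of $f$ survives the conditioning for a fraction $1-o(1)$ of the sites.

(b) The sampler $H_t=T(\xi_t)$ gives the upper bound. Ehrhard's inequality [22] states that a scalar function on a finite-dimensional Gaussian space has at least the energy of its nondecreasing rearrangement on $(\mathbb R,\gamma_1)$. It extends to countably many variables by conditioning on finitely many, since rearrangement is an $L^2$ contraction and energy is lower semicontinuous. Apply it to $H_t(z,\cdot)$, for each $t$ and almost every $z$.

(c) Part (a) and Theorem 3.3(i) give $\liminf\operatorname{Lip}(G_\ell)^2\ge e_p/c=p\operatorname{tr}\Sigma/c$. For the upper bound, apply Theorem 3.1(b) to $H(z,\xi)=A\xi$, with $A=I_{\ell^2}\otimes\Sigma^{1/2}$ and $L_0=0$. ∎

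***Proof of Corollary 4.1.*** For achievability, prescribe the set $\{(z,x):E_\ell(x)=z\}$ in Theorem 3.1(a).

For the converse, fix $\kappa'\in(p-1,\kappa)$. If $D$ has size at most $d^{\kappa'}$, then $D(E_\ell(x),x)$ has size at most $S$ for large $\ell$. Against a generator with $E_\ell\circ G=\mathrm{id}$, the two discriminators have the same advantage. Apply Theorem 3.3(i) with $\kappa'$. ∎

### A.5 Literature on Deterministic Generation

The closest work is [5]. Building on [6], it proves $\operatorname{Lip}\ge m_1/\sqrt W-m_2$, where $W$ is the joint Wasserstein error and the constants depend on the distribution. A dimension obstruction to exact generation without injected noise appears in [7].

Bounded discriminators are known to be fooled by distributions of small support [8]. Assuming local pseudorandom generators, they are also fooled by small networks whose seed is hidden [9]. Purification theorems [10] remove randomization against finitely many tests, without controlling regularity. None of these works determines the smoothness required.

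| Work | Tests | Smoothness of the deterministic map |
|---|---|---|
| Purification [10] | Finitely many; input visible | Not controlled |
| Arora et al. [8] | Bounded capacity; seed hidden | Not optimized |
| Chen et al. [9] | Polynomial size; seed hidden | Polynomial upper bound, under a cryptographic assumption |
| Ohayon et al. [5] | Wasserstein distance; input visible | Lower bound only |
| **This paper** | **Size $d^\kappa$; input visible** | **Exact asymptotic energy for every stationary law** |

Several of our tools have earlier sources.

* Allowing the generator more resources than the test is the viewpoint of Nisan and Wigderson [11].
* The substitution $\xi=Wz/|z|$, which is our construction for $p=1$, was used for dimension reduction in [12].
* Lemma A.1 is a form of a known inequality [13, 14].
* The low-degree truncation in Theorem 3.2 follows the tradition of [23].
* Lemma A.3 refines the idea behind the polynomial decompositions of Kane [15], De and Servedio [16], and Herry, Malicet and Poly [17]. The last of these characterizes limits in law of Gaussian polynomials. Our converse also requires the energy inequalities (b) and (c).

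## B Limitations and Broader Impacts

**Limitations.** The theorems concern which generators exist, and do not show that gradient training finds them. The field $\Phi$ has order $d^p$ coefficients per noise variable, so our generator is larger than the discriminator. Some such gap is unavoidable when the latent is visible, because a discriminator that can evaluate $G$ can compare $x$ with $G(z)$.

The lower bounds assume an exactly Gaussian latent that the discriminator can see or recover. We prove no converse for image-only discriminators against inconsistent generators. Theorem 3.3 excludes integer $\kappa$. It is exact for energy, whereas for the Lipschitz constant we obtain the leading term only in the setting of Corollary 3.4(c).

**Broader impacts.** The results show that invented detail can pass every test of a given size while the generator remains deterministic and smooth. Realism and stability therefore do not certify that restored details are true, which matters in medical and forensic imaging.
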